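# Wasserstein factor analysis with known noise: a sharp approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a covariance $\Sigma$ and a diagonal noise covariance $D$, we seek the $r$ factors which, added to $D$, bring it closest to $\Sigma$ in the Wasserstein metric. This is an eigenvalue problem when $D=0$. It is also one for every $D$ if the metric is replaced by least squares or likelihood. We show that the Wasserstein problem is different. A fraction $r/(2r+1)$ of the best possible decrease in squared distance can be secured in polynomial time and, for every $r$, securing any larger fraction is NP-hard. For one factor, additive accuracy $\|\Sigma\|/n$ in dimension $n$ takes time $n^{\Theta(\log^2 n)}$, where the lower bound assumes the exponential time hypothesis.

**Keywords**

Factor analysis, optimal transport, low-rank approximation, computational complexity

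## 1 Introduction

Let $\mathbf x=F\mathbf u+\tilde{\mathbf x}$ be a zero-mean Gaussian vector in $\mathbb R^n$. Here $F\in\mathbb R^{n\times r}$, the factors $\mathbf u$ are standard Gaussian, and the noise $\tilde{\mathbf x}$ is independent of $\mathbf u$ with diagonal covariance $D$. Ning and Georgiou [17] fit $D+FF'$ to an observed covariance $\Sigma$ in the Wasserstein metric

$$d(\Sigma,S)^2=\mathrm{tr}\left(\Sigma+S-2(\Sigma^{1/2}S\Sigma^{1/2})^{1/2}\right).$$

They prove that spectral truncation of $\Sigma$ is optimal when $D=0$, and they treat the general case by alternating between the two summands. Their low-rank step, however, freezes not only $D$ but also the coupling between the noise and the data, so it need not minimize over $F$. We ask whether that minimization can be carried out: *if the noise is known, can the best factors be found?*

For least squares one truncates $\Sigma-D$. For likelihood one uses the eigenvectors of $D^{-1/2}\Sigma D^{-1/2}$ (see [12], and [3] for a recent variant). For the Wasserstein metric, Bréchet et al. [4] extend the spectral solution to $D=\tau I$. To our knowledge, the complexity for general $D$ has not been studied. Related hardness results concern an unknown $D$ and unbounded rank [20], or least squares with arbitrary weights [7].

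We measure the quality of $F$ by its *gain*

$$g(F)=d(\Sigma,D)^2-d(\Sigma,D+FF')^2,\qquad g_r=\max_{F\in\mathbb R^{n\times r}}g(F).\tag{1.1}$$

When $D=0$, $g_r$ is the variance explained by $r$ principal components. Our main result is that the approximation threshold of (1.1) is exactly

$$\alpha_r=\frac{r}{2r+1}.$$

An integral formula for $g$ (Section 2) leads to an algorithm that attains $\alpha_r$ (Section 3). The factorization $\Sigma=TDT$, which appears in [17] in connection with diagonal approximation, then yields instances on which $\alpha_r$ cannot be exceeded unless P = NP (Sections 4 and 5). These instances have weak factors and exponentially spread noise variances. Section 6 treats additive accuracy and shows that exact optimization is NP-hard even near the identity. All results concern fixed $D$.

For $r=1$, the limiting problem in Section 5 is the square of the $L_4$ Grothendieck problem, whose threshold $\sqrt3$ is known [10, 13]. Our use of label cover follows [5, 10]. The new ingredients are the link with transport, a rounding inequality valid for factors of any strength, and the constant for $r\ge2$.

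Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\mathcal E$ is expectation. Inputs are rational, and $r\le n$.

## 2 Integral form of the gain

For $\Sigma,D\ge0$ and $t>0$, set $B=\Sigma^{1/2}D\Sigma^{1/2}$ and

$$Q_t=\Sigma^{1/2}(t^2I+B)^{-1}\Sigma^{1/2}=\Sigma(t^2I+D\Sigma)^{-1}.$$

Note that $0\le Q_t\le\Sigma/t^2$.

**LEMMA 2.1.** *For every $F\in\mathbb R^{n\times r}$,*

$$g(F)=\frac2\pi\int_0^\infty\log\det(I+F'Q_tF)\,dt-|F|^2.\tag{2.2}$$

*The first term is at most $2\sqrt{r\|\Sigma\|}\,|F|$, so maximizers satisfy $|F|^2\le4r\|\Sigma\|$. If $\Sigma=TDT$ with $T,D>0$, then*

$$Q_t=(D+t^2\Sigma^{-1})^{-1},\qquad \frac2\pi\int_0^\infty Q_t\,dt=T.\tag{2.3}$$

*Proof.* Let $x_i\le y_i$ be the ordered eigenvalues of $B$ and of $B+\Sigma^{1/2}FF'\Sigma^{1/2}$. By the determinant lemma,

$$\log\det(I+F'Q_tF)=\sum_i\int_{x_i}^{y_i}\frac{dz}{t^2+z}.\tag{2.4}$$

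Since $\frac2\pi\int_0^\infty(t^2+z)^{-1}dt=z^{-1/2}$, the first term of (2.2) equals $2\sum_i(\sqrt{y_i}-\sqrt{x_i})$. This proves (2.2). Replacing $Q_t$ by $\Sigma/t^2$ bounds that term by $2\,\mathrm{tr}(F'\Sigma F)^{1/2}\le2\sqrt{r\|\Sigma\|}\,|F|$.

If $\Sigma=TDT$, then $B^{1/2}=\Sigma^{1/2}T^{-1}\Sigma^{1/2}$. Hence $\frac2\pi\int Q_t\,dt=\Sigma^{1/2}B^{-1/2}\Sigma^{1/2}=T$. □

For computation we apply the trapezoidal rule in $\log t$, a standard device [19].

**LEMMA 2.2.** *Let $\|\Sigma\|\le1$ and $0<\epsilon<1/2$. In time polynomial in $\log(r/\epsilon)$ one can compute $O(\log^2(r/\epsilon))$ positive rationals $t_j,w_j$, lying between $(\epsilon/r)^{O(1)}$ and $(r/\epsilon)^{O(1)}$, such that*

$$\tilde g(F)=\sum_jw_j\log\det(I+F'Q_{t_j}F)-|F|^2$$

*satisfies $|\tilde g(F)-g(F)|\le\epsilon(1+|F|^2)$ for all $F$.*

*Proof.* Let $L\ge1$, and for $j\in\mathbb Z$ take $t_j=e^{j/L}$ and $w_j=2t_j/(\pi L)$. Poisson summation gives, uniformly in $z>0$,

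$$\sum_j\frac{w_j\sqrt z}{t_j^2+z}=\frac1{\pi L}\sum_j\mathrm{sech}\left(\frac jL-\frac{\log z}2\right)=1+O(e^{-\pi^2L}).$$

By (2.4), the infinite sum reproduces the first term of (2.2) with the same relative error. The integrand is at most $r\log(1+|F|^2/t^2)$, so the terms with $|j|>L^2$ contribute $O(re^{-L/2})(1+|F|^2)$. Take $L$ to be a large multiple of $\log(r/\epsilon)$. Again by (2.4), rounding the nodes and weights to relative accuracy $e^{-L}$ causes a relative error $O(e^{-L})$. □

## 3 Relaxation and rounding

For $Z\ge0$ with eigenvalues $\lambda_1,\dots,\lambda_n$, define

$$\psi(Z)=\max\Big\{\sum_i\theta_i\log(1+\lambda_i/\theta_i)\ \Big|\ 0\le\theta_i\le1,\ \sum_i\theta_i\le r\Big\},\tag{3.5}$$

where terms with $\theta_i=0$ vanish. Functions of this kind are used in determinant maximization [14, 16].

The summands are jointly concave in $(\theta_i,\lambda_i)$. Thus $\psi$ is a symmetric concave function of the eigenvalues, and hence a concave function of $Z$ [6]. If $\mathrm{rank}\,Z\le r$, then $\psi(Z)=\log\det(I+Z)$. Otherwise the maximum is attained at $\theta_i=\min(1,\lambda_i/\nu)$, with $\nu$ chosen so that $\sum\theta_i=r$.

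We round by a random $n\times r$ projection, as is usual for Grothendieck-type problems (see, e.g., [2]). Let $\Xi\in\{\pm1\}^{n\times r}$ have unbiased, four-wise independent entries. The following inequality is the source of the constant $\alpha_r$.

**LEMMA 3.1.** *For every $Z\ge0$,*

$$\mathcal E\log\det\Big(I+\frac{\Xi'Z\Xi}{2r+1}\Big)\ge\alpha_r\,\psi(Z).$$

*Proof.* Let $M$ be symmetric. Each diagonal entry of $\Xi'M\Xi$ has mean $\mathrm{tr}\,M$ and second moment at most $(\mathrm{tr}\,M)^2+2|M|^2$. Each off-diagonal entry has second moment $|M|^2$. Therefore

$$\mathcal E|\Xi'M\Xi|^2\le r(\mathrm{tr}\,M)^2+r(r+1)|M|^2.\tag{3.6}$$

Put $G=Z^{1/2}\Xi/\sqrt{2r+1}$, so that

$$\log\det(I+G'G)=\int_0^1\mathrm{tr}\,G'(I+sGG')^{-1}G\,ds.$$

Fix $s$ and a feasible $\theta$ in (3.5). By continuity we may assume that all $\theta_i>0$. Let $W$ have the eigenvectors of $Z$ and eigenvalues $\omega_i=\theta_i/(\theta_i+s\lambda_i)$. For $A>0$ we have $\mathrm{tr}\,G'A^{-1}G\ge2\,\mathrm{tr}\,V'G-\mathrm{tr}\,V'AV$. Taking $V=WG$ gives

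$$\mathrm{tr}\,G'(I+sGG')^{-1}G\ge\mathrm{tr}\,G'(2W-W^2)G-s|G'WG|^2.\tag{3.7}$$

The first term on the right has mean $\alpha_r\sum\lambda_i(2\omega_i-\omega_i^2)$.

For the second term, write $m_i=\omega_i\lambda_i$. The constraints on $\theta$ and the Cauchy–Schwarz inequality give

$$\sum m_i^2\le\sum m_i^2/\theta_i,\qquad\Big(\sum m_i\Big)^2\le r\sum m_i^2/\theta_i.$$

Hence (3.6), with $M=WZ$, yields $\mathcal E|G'WG|^2\le\alpha_r\sum m_i^2/\theta_i$. The mean of (3.7) is therefore at least

$$\alpha_r\sum_i\lambda_i\left(2\omega_i-\omega_i^2\Big(1+\frac{s\lambda_i}{\theta_i}\Big)\right)=\alpha_r\sum_i\frac{\theta_i\lambda_i}{\theta_i+s\lambda_i}.$$

Integrate over $s$ and take the supremum over $\theta$. □

Our relaxation of (2.2) is the concave function

$$\bar g(S)=\frac2\pi\int_0^\infty\psi(Q_t^{1/2}SQ_t^{1/2})\,dt-\mathrm{tr}\,S,\qquad S\ge0.$$

For $r=1$ the integrand is simply $\log(1+\mathrm{tr}\,Q_tS)$.

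**PROPOSITION 1.** *For all $\Sigma,D\ge0$ and all $r$,*

$$\alpha_r\max_{S\ge0}\bar g(S)\le g_r\le\max_{S\ge0}\bar g(S).$$

*Given $\Sigma,D,r$ and $\epsilon>0$, a matrix $F\in\mathbb R^{n\times r}$ with $g(F)\ge\alpha_rg_r-\epsilon$ can be computed deterministically in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* The upper bound follows from $\bar g(FF')=g(F)$. For the lower bound, given $S\ge0$, set

$$F=S^{1/2}\Xi/\sqrt{2r+1}.\tag{3.8}$$

Then $\mathcal E|F|^2=\alpha_r\,\mathrm{tr}\,S$. Apply Lemma 3.1 to $S^{1/2}Q_tS^{1/2}$, which has the same spectrum as $Q_t^{1/2}SQ_t^{1/2}$, and integrate over $t$. This gives $\mathcal Eg(F)\ge\alpha_r\bar g(S)$.

For the algorithm, rescale $\Sigma$ and $D$ so that $\|\Sigma\|\le1$, and replace both integrals by the sum of Lemma 2.2. The preceding argument still applies, since it treats each $t$ separately. The discretized $\bar g$ is concave and has a Lipschitz constant of polynomial bit length. It can be evaluated to any number of bits in polynomial time, using the formula for the optimal $\theta$. The ellipsoid method [9] therefore maximizes it within $\epsilon$ over $\{S\ge0,\ \mathrm{tr}\,S\le4r\}$.

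By Lemma 2.1, this set contains $F_{\rm opt}F_{\rm opt}'$. Hence (3.8) gives $\mathcal Eg(F)\ge\alpha_rg_r-O(r\epsilon)$. Four-wise independent signs have an explicit sample space of polynomial size [1]. Enumerate it, keep the best $F$, round it to rationals, and rescale $\epsilon$. □

## 4 Weak factors

We next show that (1.1) contains a family of quartic problems. Partition the rows of $X\in\mathbb R^{n\times r}$ into blocks $X_1,\dots,X_K$ of arbitrary heights. Given rationals $b_j\ge1$, set

$$\beta_j=b_j^4,\qquad D=\mathrm{diag}(\beta_1I,\dots,\beta_KI),\qquad c_{ij}=\frac{2\sqrt{\beta_i\beta_j}}{\beta_i+\beta_j}.$$

For a rational symmetric matrix $H$, define

$$q(X)=\sum_{i,j}c_{ij}\,\mathrm{tr}(X_i'X_iX_j'X_j),\qquad\Omega=\max_X\{\mathrm{tr}\,X'HX-q(X)\}.$$

All terms of $q$ are nonnegative, so

$$q(X)\ge\sum_j|X_j'X_j|^2\ge\frac{|X|^4}{rK}.\tag{4.9}$$

**LEMMA 4.1.** *Let $0<\xi\le1/10$ and $h\ge\max(1,\|H\|)$ be rational, and put*

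$$\delta=\frac{\xi}{8rKh\|D\|},\qquad T=I+\frac\delta2D^{-1/4}HD^{-1/4},\qquad\Sigma=TDT.$$

*Then $\Sigma$ is rational, $(1-\xi)D\le\Sigma\le(1+\xi)D$, and*

$$(1+\xi)^{-2}\delta^2\,\Omega\le g_r\le(1-\xi)^{-3}\delta^2\,\Omega.$$

*Proof.* Both $T$ and $D^{-1/2}TD^{1/2}$ are within $\xi/16$ of $I$ in operator norm. This gives $T>0$ and the bounds on $\Sigma$. By (2.3), $Q_t$ lies between $1-\xi$ and $1+\xi$ times $(D+t^2D^{-1})^{-1}$.

Substitute $F=\sqrt{2\delta}\,D^{1/4}X$. Then $M_t=F'Q_tF$ lies between $(1-\xi)P_t$ and $(1+\xi)P_t$, where

$$P_t=2\delta\sum_j\frac{\beta_j^{3/2}}{\beta_j^2+t^2}X_j'X_j.$$

From $\int_0^\infty\frac{dt}{(a^2+t^2)(b^2+t^2)}=\frac{\pi}{2ab(a+b)}$ we obtain $\frac1\pi\int_0^\infty|P_t|^2dt=\delta^2q(X)$. By (2.2) and (2.3),

$$g(F)=\delta^2\,\mathrm{tr}\,X'HX-\frac2\pi\int_0^\infty\big(\mathrm{tr}\,M_t-\log\det(I+M_t)\big)\,dt.$$

For $x\ge0$ we have $(1-x)x^2/2\le x-\log(1+x)\le x^2/2$. Thus, for every $X$,

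$$g(F)\ge\delta^2\big(\mathrm{tr}\,X'HX-(1+\xi)^2q(X)\big).$$

On the ball $|X|^2\le4rKh$, we have $\|M_t\|\le\|F'D^{-1}F\|\le2\delta|X|^2\le\xi$. On this ball, therefore,

$$g(F)\le\delta^2\big(\mathrm{tr}\,X'HX-(1-\xi)^3q(X)\big).$$

By (4.9), the right side is negative on the boundary of the ball. The function $s\mapsto g(\sqrt sF)$ is concave by (2.2) and vanishes at $0$, so $g$ is also negative outside the ball. Finally, scaling $X$ shows that $\max_X\{\mathrm{tr}\,X'HX-\lambda q(X)\}=\Omega/\lambda$ for every $\lambda>0$. □

## 5 The approximation threshold

### 5.1 Subspaces without large coordinates

An instance of *label cover* is a regular graph $(V,E)$ with, for each edge $e$ and endpoint $v$, a map $\pi_{ev}$ from the labels $\{1,\dots,\ell\}$ to a second finite set. A labeling satisfies $e=vw$ if the labels of $v$ and $w$ have the same image.

We use the following theorem of [10], as stated in [5, Theorem 2.1]. For all $\zeta,\gamma>0$, there are constants $\ell=\ell(\zeta,\gamma)$ and $\Delta=\Delta(\zeta)$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have three further properties:

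i) for each vertex $v$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;

ii) every fibre of every $\pi_{ev}$ has at most $\Delta$ elements;

iii) any fraction $x$ of the vertices spans at least a fraction $x^2/2$ of the edges.

The next lemma restates the decoding argument of [5, Section 3]. We include the proof for completeness.

**LEMMA 5.1.** *For every $\epsilon>0$ there is an $\ell$ such that, given a rational subspace $\mathcal H\subset(\mathbb R^\ell)^V$, it is NP-hard to distinguish between the following cases.*

*Yes: for some $a\in\mathcal H$, every $a_v$ is a standard basis vector.*

*No: every $a\in\mathcal H$ satisfies $\mathcal E_v\|a_v\|_\infty\le\epsilon\,(\mathcal E_v|a_v|^2)^{1/2}$.*

*Proof.* Set $\nu=\epsilon/3$, $\zeta=\nu^{12}/64$, $p=16\Delta(\zeta)^2/\nu^4$ and $\gamma=\nu^4/(4p^2)$. Define $\mathcal H$ by the equations

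$$\sum_{i\in\pi_{ev}^{-1}(k)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(k)}a_w(i)\qquad\text{for all }e=vw\text{ and all }k.$$

A satisfying labeling gives the Yes case.

Suppose that $a\in\mathcal H$ has $\mathcal E_v|a_v|^2=1$ and $\mathcal E_v\|a_v\|_\infty>3\nu$. Let $V_0=\{v:\|a_v\|_\infty\ge\nu,\ |a_v|\le1/\nu\}$. The other vertices contribute at most $2\nu$ to $\mathcal E_v\|a_v\|_\infty$. Hence $|V_0|\ge\nu^2|V|$, and $V_0$ spans at least a fraction $\nu^4/2$ of the edges.

For $v\in V_0$, the set $J_v=\{i:|a_v(i)|\ge\nu/(4\Delta)\}$ has at most $p$ elements. Discard the edges for which $\pi_{ev}$ is not injective on $J_v$ at some endpoint $v\in V_0$. By i), at least a fraction $\nu^4/2-\gamma p^2=\nu^4/4$ of all edges remain inside $V_0$.

On a remaining edge $e=vw$, choose $i$ with $|a_v(i)|\ge\nu$. The sum over its fibre has modulus at least $3\nu/4$. The matching fibre at $w$ meets $J_w$ at most once, so it contains a label $i'$ with $|a_w(i')|\ge\nu/2$.

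Now label each $v\in V_0$ independently and uniformly from $\{i:|a_v(i)|\ge\nu/2\}$, a set of at most $4/\nu^4$ elements. The expected fraction of satisfied edges is at least $\nu^{12}/64=\zeta$. Thus instances of value less than $\zeta$ give the No case. □

### 5.2 Subspaces with orthogonal blocks

In this subsection $n=rK$, all blocks $X_j$ are $r\times r$, and $\kappa=(2r+1)/r^2$.

**LEMMA 5.2.** *Fix $r$ and $0<\eta<1$. Given a rational subspace $\mathcal V\subset\mathbb R^{rK}$, it is NP-hard to distinguish between the following cases, where $X$ ranges over $rK\times r$ matrices with columns in $\mathcal V$.*

*Yes: for some $X$, every $X_j$ is orthogonal.*

*No: every $X$ satisfies $\sum_j|X_j'X_j|^2\ge(1-\eta)\kappa|X|^4/K$.*

*Proof.* Start from $\mathcal H$ as in Lemma 5.1. Index the blocks by $j=(v,O_1,\dots,O_\ell)$, where the $O_i$ range over the $r\times r$ signed permutation matrices. Then $K=O(|V|)$. Let $\mathcal V$ consist of the vectors with blocks $\sum_iO_ia_{v,i}$, where $a_{v,i}\in\mathbb R^r$ and each of the $r$ coordinates, as a function of $(v,i)$, lies in $\mathcal H$. The matrices in question are then

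$$X_j=\sum_iO_iA_{v,i},$$

where each entry of the $r\times r$ matrices $A_{v,i}$ defines an element of $\mathcal H$. In the Yes case, take $A_{v,i}=a_v(i)I$.

For the No case, first fix $v$ and omit it from the notation. Write

$$S_i=A_i'A_i,\qquad S=\sum_iS_i,\qquad s=\mathrm{tr}\,S,\qquad m=\max_i|A_i|.$$

Then $X_j'X_j=S+\sum_{i<k}(N_{ik}+N_{ik}')$, where $N_{ik}=A_i'O_i'O_kA_k$. By the symmetries $O_i\mapsto-O_i$, the $N_{ik}$ are centered and mutually uncorrelated. A uniform signed permutation matrix $U$ satisfies $\mathcal EU_{ab}U_{cd}=\delta_{ac}\delta_{bd}/r$, so

$$\mathcal E|N_{ik}|^2=\frac{\mathrm{tr}\,S_i\,\mathrm{tr}\,S_k}r,\qquad\mathcal E\,\mathrm{tr}\,N_{ik}^2=\frac{\mathrm{tr}\,S_iS_k}r.$$

Using $|S|^2\ge s^2/r$ and $\sum|S_i|^2\le\sum(\mathrm{tr}\,S_i)^2\le sm^2$, we obtain

$$\begin{aligned}\mathcal E_O|X_j'X_j|^2&=|S|^2+\frac1r\sum_{i\ne k}\big(\mathrm{tr}\,S_i\,\mathrm{tr}\,S_k+\mathrm{tr}\,S_iS_k\big)\\&\ge\kappa s^2-\frac2r\,sm^2\ \ge\ \kappa(s-m^2)^2.\end{aligned}\tag{5.10}$$

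Now average over $v$, normalizing so that $\mathcal E_j|X_j|^2=\mathcal E_vs=1$. We must show that $\mathcal E_j|X_j'X_j|^2\ge(1-\eta)\kappa$, so we may assume that this mean is at most $\kappa$. The first line of (5.10) then gives $\mathcal Em^4\le\mathcal Es^2\le r\kappa\le3$.

Applying Lemma 5.1 to each of the $r^2$ entries, followed by the Cauchy–Schwarz inequality, gives $\mathcal Em\le r\epsilon$. By Hölder's inequality, $\mathcal Em^2\le3^{1/3}(r\epsilon)^{2/3}$. Hence (5.10) and Jensen's inequality yield

$$\mathcal E_j|X_j'X_j|^2\ge\kappa(1-\mathcal Em^2)^2\ge(1-\eta)\kappa,$$

provided $\epsilon$ is small enough in terms of $r$ and $\eta$. □

**PROPOSITION 2.** *Fix $r\ge1$ and $\alpha_r<\alpha<1$. Given $\Sigma>0$, a diagonal $D>0$ and a rational $\tau>0$, it is NP-hard to distinguish $g_r\ge\tau$ from $g_r\le\alpha\tau$. Consequently, unless P = NP, no algorithm as in Proposition 1 achieves a constant larger than $r/(2r+1)$.*

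*Proof.* Take $\mathcal V$ from Lemma 5.2 with a small rational $\eta$, and let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. Put $a=((1-\eta)\kappa/K)^{1/4}$. Choose integers $\rho\ge2$ and $\mu=O(K)$ such that

$$\frac4{\rho^2-1}\le\eta,\qquad(1+a)\sqrt{2/\mu}\le\eta a.$$

Apply Lemma 4.1 with $b_j=\rho^j$, $H=2I-\mu\Pi$, $h=2+\mu$ and $\xi=\eta$. The matrices $\Sigma$ and $D$ are computable in polynomial time.

In the Yes case, use the matrix $X$ with orthogonal blocks. Since $c_{ij}\le2\rho^{-2|i-j|}$,

$$\Omega\ge2rK-r\sum_{i,j}c_{ij}\ge(1-\eta)rK.$$

In the No case, only matrices with $\mathrm{tr}\,X'HX>0$ can give a positive value, and these satisfy $|\Pi X|\le\sqrt{2/\mu}\,|X|$. The function $\mathcal N(X)=(\sum_j|X_j'X_j|^2)^{1/4}$ is the Schatten 4-norm of $\mathrm{diag}(X_1,\dots,X_K)$, and $\mathcal N(X)\le|X|$. Therefore

$$\mathcal N(X)\ge\mathcal N(X-\Pi X)-|\Pi X|\ge a|X|-(1+a)|\Pi X|\ge(1-\eta)a|X|.$$

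By (4.9) and the identity $1/\kappa=r\alpha_r$,

$$\Omega\le\max_{s\ge0}\left\{2s-(1-\eta)^5\kappa s^2/K\right\}=(1-\eta)^{-5}\alpha_r\,rK.$$

Set $\tau=(1-\eta)(1+\eta)^{-2}\delta^2rK$. Lemma 4.1 gives $g_r\ge\tau$ in the Yes case. In the No case it gives $g_r\le(1+\eta)^2(1-\eta)^{-9}\alpha_r\tau$, which is at most $\alpha\tau$ for small $\eta$. □

## 6 Additive accuracy

The gains in Proposition 2 are small compared with $\|\Sigma\|$. The next result shows that this is unavoidable. The exponent $\log^2$ reflects the root-exponential rate of rational approximation to the square root [15]. By the exponential time hypothesis (ETH) we mean that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ (see [11]).

**PROPOSITION 3.** *For fixed $r$ and $0<\epsilon<1/2$, a matrix $F$ that minimizes $d(\Sigma,D+FF')^2$ to within $\epsilon\|\Sigma\|$ can be found in time $(n/\epsilon)^{O(\log^2(1/\epsilon))}$ times a polynomial in the input length. For $\epsilon=1/n$, this factor is $n^{O(\log^2n)}$. Under ETH it cannot be replaced by $n^{o(\log^2n)}$, even for $r=1$.*

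*Proof. Upper bound.* Rescale so that $1/8\le\|\Sigma\|\le1$. The function $\tilde g$ of Lemma 2.2 depends on $F$ only through $k=O(\log^2(1/\epsilon))$ quadratic forms, namely $|F|^2$ and the entries of $F'Q_{t_j}F$. On $|F|^2\le4r$, both their values and the Lipschitz constant of $\tilde g$ with respect to them are bounded by $\epsilon^{-O(1)}$. Cover their joint range by $\epsilon^{-O(k)}$ boxes, on each of which $\tilde g$ varies by at most $\epsilon$.

With squared slack variables, membership in a box is a system of $2k$ quadratic equations. By [8, Theorem 1.2 and Remark 1.3], a rational system of $k$ quadratic equations in $m$ real unknowns can be decided, and a solution approximated, in time $m^{O(k)}$ times a polynomial in the bit length. Do this for every box, return the best solution, and rescale $\epsilon$.

*Lower bound.* We first record two facts about Section 4 with $r=1$. Write $x$ for $X$, let $p_j=|x_j|^2$, and let $C=[c_{ij}]$. If $H=2\,\mathrm{diag}((C\mathbf 1)_jI)-P$ with $P\ge0$, then

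$$x'Hx-q(x)=\mathbf 1'C\mathbf 1-(p-\mathbf 1)'C(p-\mathbf 1)-x'Px.\tag{6.11}$$

If the $\beta_j$ are distinct, Cauchy's determinant formula shows that $C>0$ and

$$[C^{-1}]_{ii}=\prod_{j\ne i}\Big(\frac{\beta_i+\beta_j}{\beta_i-\beta_j}\Big)^2.\tag{6.12}$$

By the standard linear-size reduction to 1-in-3 SAT, ETH excludes time $2^{o(M)}$ for deciding whether $Az=\mathbf 1$ has a solution $z\in\{0,1\}^M$. Here $A\in\{0,1\}^{M\times M}$ has at most three ones per row. By padding, assume $M=L^3$.

Following [18], split the variables and the equations into $L^2$ groups of size $L$. Merge each group of equations into one by reading it as a number in base 4. The task is now to choose $u_i\in\{1,\dots,2^L\}$, for $i\le L^2$, so that

$$\sum_i\phi_{ki}(u_i)=\phi_k\qquad(k\le L^2),\tag{6.13}$$

where all values are integers in $[0,4^L]$.

Introduce an unknown vector $y$, consisting of scalars $y_0,a_i$ and vectors $v_i\in\mathbb R^{2^L}$. Impose the $4L^2$ homogeneous quadratic equations

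$$\begin{gathered}|v_i|^2=y_0^2,\qquad\sum_uu\,v_i(u)^2=y_0a_i,\qquad\sum_uu^2v_i(u)^2=a_i^2,\\ \sum_{i,u}\phi_{ki}(u)v_i(u)^2=\phi_ky_0^2.\end{gathered}\tag{6.14}$$

A solution of (6.13) gives one of (6.14), namely $y_0=1$, $a_i=u_i$ and $v_i=e_{u_i}$.

Conversely, suppose that $|y|^2\ge1/2$ and that (6.14) holds within $\sigma=2^{-c_0L}$, for a large constant $c_0$. The first and third equations force $y_0^2\ge2^{-O(L)}$. Rescale so that $y_0=1$. The probability distribution $v_i(u)^2/|v_i|^2$ on the integers then has variance at most $2^{O(L)}\sigma$, so all but $2^{O(L)}\sigma$ of its mass lies on one integer $u_i$. These integers satisfy (6.13) within $2^{O(L)}\sigma<1$, and hence exactly. The implied constants in this paragraph do not depend on $c_0$.

Write (6.14) as $y'A_jy=0$ for $j<K=4L^2+1$, with symmetric integer matrices $A_j$. Let $\lambda=2^{O(L)}$ be a perfect square exceeding all their absolute row sums. By diagonal dominance, $\lambda I+A_j$ is a sum of $2^{O(L)}$ matrices $ee'$, where $e$ has entries in $\{0,\pm1\}$. Thus $I+A_j/\lambda=B_j'B_j$ for an explicit rational $B_j$ with $2^{O(L)}$ rows. Put $B_K=I$, and let $P$ be the orthogonal projection onto the complement of the subspace $\{(B_1y,\dots,B_Ky)\}$.

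If (6.13) is solvable, normalizing $|y|=1$ gives an $x$ with $Px=0$ and $p=\mathbf 1$. If it is not, then every $x$ satisfies

$$x'Px+|p-\mathbf 1|^2\ge2^{-O(L)}.$$

Otherwise, projecting $x$ onto the subspace would give a $y$ with $|y|^2\ge1/2$ that satisfies (6.14) within $\sigma$.

Choose $b_j=(1+1/L)^j$, so that $\|D\|=2^{O(L)}$ and $\beta_{j+1}/\beta_j\ge e^{2/L}$. By (6.12),

$$\log[C^{-1}]_{ii}\le4\sum_{m\ge1}\log\coth(m/L)\le4L\int_0^\infty\log\coth s\,ds=O(L).$$

Hence $C\ge2^{-O(L)}I$. By (6.11), $\Omega$ equals $\mathbf 1'C\mathbf 1\le K^2$ in the solvable case, and is smaller by at least $2^{-O(L)}$ otherwise.

Lemma 4.1, with a suitable $\xi=2^{-O(L)}$, now separates the two cases by a gap of $2^{-O(L)}\|\Sigma\|$ in $g_1$. Padding $\Sigma$ and $D$ with zeros leaves $g_1$ unchanged, so we may choose $n=2^{O(L)}$ for which the gap exceeds $2\|\Sigma\|/n$. The construction takes time $2^{O(L)}$. An algorithm with factor $n^{o(\log^2n)}$ would therefore decide (6.13) in time $2^{o(L^3)}=2^{o(M)}$. □

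**Example 1:** Eigenvectors fail already for commuting $2\times2$ matrices. Let $\Sigma=\mathrm{diag}(4,9)$, $D=\mathrm{diag}(1,4)$ and $r=1$. With $p_i=F_i^2$,

$$g(F)=2\sqrt{40+4p_1+9p_2+12\sqrt{4+4p_1+p_2}}-16-p_1-p_2.$$

The best gain along either coordinate axis is $1$, attained at $p=(3,0)$ and $p=(0,5)$. With $D$ held fixed, the low-rank step of [17] leaves each of these points unchanged. However, $g$ is concave in $p$ and its gradient vanishes at $p=(352,608)/225$, which gives $g_1=16/15$.

**Example 2:** Exact optimization is hard even when $\Sigma$ and $D$ lie in any fixed neighborhood of $I$. Let positive integers $a_1,\dots,a_n$ be an instance of Partition. Use scalar blocks, equally spaced $b_j$ in a fixed small interval $[1,1+\eta]$, and $P=aa'$ in (6.11). By (6.12), $C\ge n^{-O(n)}I$.

If a partition exists, then $\Omega=\mathbf 1'C\mathbf 1$. If none exists, every $x$ satisfies either $|a'x|\ge1/2$, or $|x_j^2-1|\ge1/(2\sum_ia_i)$ for some $j$. The resulting gap in $\Omega$ is visible at polynomially many bits, and Lemma 4.1 transfers it to $g_1$. Thus, unless P = NP, the best single factor cannot be computed to additive accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$, even for nearly white noise.

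## References

[1] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, 7 (1986).

[2] A. S. Bandeira, C. Kennedy, and A. Singer, *Approximating the little Grothendieck problem over the orthogonal and unitary groups*, arXiv:1308.5207.

[3] A. A. Bock and M. S. Andersen, *A new matrix truncation method for improving approximate factorisation preconditioners*, arXiv:2312.06417.

[4] P. Bréchet, K. Papagiannouli, J. An, and G. Montúfar, *Critical points and convergence analysis of generative deep linear networks trained with Bures-Wasserstein loss*, ICML, 2023; arXiv:2303.03027.

[5] J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, FOCS, 2015; arXiv:1412.4413.

[6] C. Davis, *All convex invariant functions of hermitian matrices*, Arch. Math., 8 (1957).

[7] N. Gillis and F. Glineur, *Low-rank matrix approximation with weights or missing data is NP-hard*, SIAM J. Matrix Anal. Appl., 32 (2011).

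[8] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Comput. Complexity, 14 (2005); arXiv:cs/0403008.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, SODA, 2012.

[11] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001).

[12] K. Jöreskog, *Some contributions to maximum likelihood factor analysis*, Psychometrika, 32 (1967).

[13] G. Kindler, A. Naor, and G. Schechtman, *The UGC hardness threshold of the $L_p$ Grothendieck problem*, Math. Oper. Res., 35 (2010).

[14] Y. Li, *The augmented factorization bound for maximum-entropy sampling*, preprint, 2024.

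[15] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964).

[16] A. Nikolov, *Randomized rounding for the largest simplex problem*, STOC, 2015.

[17] L. Ning and T. Georgiou, *The Wasserstein metric in factor analysis*, SIAM Conference on Control and its Applications, 2013.

[18] M. Pătraşcu and R. Williams, *On the possibility of faster SAT algorithms*, SODA, 2010.

[19] F. Stenger, *Numerical Methods Based on Sinc and Analytic Functions*, Springer, 1993.

[20] L. Tunçel, S. A. Vavasis, and J. Xu, *Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices*, arXiv:2209.05678.
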